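\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{obs}{Observation}[section]
\newtheorem{definition}{Definition}[section]
\setlist[enumerate,1]{label=(\alph*)}
\setlist{itemsep=0pt}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[\,#1\,\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Greedy}[1]{\textsc{Greedy}[$#1$]}

\title{Balls and Bins with Random Deletions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ initially empty bins. In step $t$, with a prescribed probability $\beta(t)$, a ball joins the less loaded of two random bins; otherwise a random non-empty bin loses a ball. Berenbrink, Friedetzky, Kling and Nagel proved that, if the $\beta(t)$ are bounded away from $0$ and $1$, then at any fixed time the maximum load is, with high probability, at most $\log\log n+O(1)$ above the highest average load seen so far. The current average can be used instead if insertions have recently outweighed deletions by a constant margin.

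We give a short, self-contained proof of this theorem. It consists of one drift computation for a potential defined on pairs of bins, the bounded differences inequality, and a layered induction on expectations. The proof also gives more. It needs the $\beta(t)$ to be bounded away only from $0$, and it needs no margin, which confirms two conjectures of those authors. Moreover, only the average loads of the last $O(n\log n)$ steps enter the bound.
\end{abstract}

\section{Introduction.}
\label{sec:intro}

The strategy \Greedy{2} allocates a ball by sampling two of $n$ bins and taking the less loaded one. Azar, Broder, Karlin and Upfal~\cite{ABKU99} showed that $n$ balls allocated in this way produce, w.h.p.,\footnote{With high probability (w.h.p.) means with probability $1-n^{-\Omega(1)}$. We write $\log$ for the binary and $\ln$ for the natural logarithm.} a maximum load of $\log\log n+O(1)$. Berenbrink, Czumaj, Steger and V\"ocking~\cite{BCSV06} showed that the same bound holds, relative to the average load, for any number of balls.

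\paragraph{Balls-into-Bins with Deletions.}
Once balls may leave, much depends on who selects them. An oblivious adversary can destroy the balance of \Greedy{2} in the heavily loaded case~\cite{BK22}. Random deletions are more benign. Berenbrink, Friedetzky, Kling and Nagel~\cite{BFKN25} let each step be an insertion or a random deletion, according to a coin whose bias may vary with time but stays away from $0$ and $1$. Their main theorem bounds the maximum load at an arbitrary time by the highest average so far plus $\log\log n+O(1)$, w.h.p.

Their proof has four parts: a potential analysis with several cases, a high-probability version of it adapted from~\cite{LS22}, a layered induction that keeps a balanced system balanced for $n^4$ steps by comparison with random walks, and a path coupling based on~\cite{Czu00} that carries the bound to arbitrary times. It is the only earlier proof of the theorem that we know.

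\paragraph{Results in a Nutshell.}
We prove the same theorem while estimating the potentials only in expectation. No mixing time, hitting time or tail bound beyond Markov's inequality is needed for them. Apart from elementary inequalities, the one result we import is the bounded differences inequality. The argument never uses that deletions occur at a positive rate, so it also contains a proof of the two-choice case of~\cite{BCSV06}.

\subsection{Our Contribution.}
\label{sec:contribution}

Let $x(t)\in\N_0^n$ list the loads of the bins after step $t$, with $x(0)=0$. Bins keep their labels; we do not sort the vector. Write $x_{\max}(t)$ for its largest entry, $m(t)$ for the total load, and $m_{\max}(t)=\max_{s\le t}m(s)$. The \emph{discrepancy} is $x_{\max}(t)-m(t)/n$ and the \emph{overload} is $x_{\max}(t)-m_{\max}(t)/n$.

The process is driven by a fixed \emph{insertion probability sequence} $(\beta(t))_{t\in\N}$. Independently of the past, step $t$ is an insertion with probability $\beta(t)$ and a deletion otherwise. An insertion samples two bins independently and uniformly and adds a ball to the less loaded one. Ties go to the first sample; this convention does not affect the law of the sorted load vector. A deletion removes a ball from a uniformly random non-empty bin, and does nothing if all bins are empty.

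Assume that $\beta(t)\ge\beta$ for all $t$ and a constant $\beta>0$. For every fixed time $t$, the following hold with probability $1-O(n^{-a})$, where $a$ is any constant (Theorem~\ref{thm:main}).
\begin{enumerate}
\item The maximum load exceeds the highest average of the last $O(n\log n)$ steps by at most $\log\log n+O(1)$. In particular, the overload is at most $\log\log n+O(1)$.
\item Suppose that, in each final segment of these steps, the expected number of deletions exceeds that of insertions by at most $O(n)$. Then the discrepancy is at most $\log\log n+O(1)$.
\end{enumerate}
These statements contain~\cite[Theorem~4.1]{BFKN25} (see Corollary~\ref{cor:main}). They also remove the two hypotheses which, immediately after that theorem, are conjectured to be unnecessary. Appendix~\ref{sec:randomball} treats the variant that deletes a uniformly random ball.

\paragraph{Main Technical Contributions and Proof Idea.}
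A layered induction needs a base case, a rule leading from one level to the next, and a way to control fluctuations.

For the base case we compare bins with each other rather than with the average. The resulting potential does not see the movement of the average, and Chebyshev's sum inequality bounds its drift without any distinction between types of load vectors (Section~\ref{sec:potential}).

For the fluctuations we observe that, when all other random choices are fixed, one extra ball never causes a difference of more than one ball. Over a window of $O(n\log n)$ steps, the fraction of bins above any given height is therefore concentrated (Section~\ref{sec:concentration}). This idea is due to Luczak and McDiarmid~\cite{LM05,LM06}.

For the step between levels we weight high bins exponentially, relative to a line that moves at \emph{half} the speed of the average. In an insertion step the line rises and the weights shrink. In a deletion step the line sinks, but the high bins sink at least twice as fast in expectation. The weights thus contract at a rate that does not depend on $\beta(t)$, and they are replenished only when both samples of an insertion are high. By concentration, this yields a deterministic quadratic recurrence for the expected weights (Section~\ref{sec:layered}).

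\subsection{Related Work.}

\paragraph{Multiple Choice.}
Layered induction goes back to~\cite{ABKU99}. Our potential is a pairwise version of the hyperbolic cosine potential of Peres, Talwar and Wieder~\cite{PTW15}, whose drift analysis was refined in~\cite{LS23}. Exponential moments of load differences are also used in graphical allocation, there for the two sides of a split in a hierarchy~\cite{BF21,Oke26}.

Talwar and Wieder~\cite{TW14} gave a simple analysis of the heavily loaded case without deletions. We take from them the plan of looking back $O(n\log n)$ steps and letting the potential supply both the initial condition and the base case. Their bound has a larger lower-order term and a weaker tail than that of~\cite{BCSV06}, which they attribute to insufficient concentration in the base case. Los and Sauerwald~\cite{LS22} prove such concentration for the potential itself, and run a layered induction over a family of potentials. We also use one potential per level, but need concentration only for counts of bins.

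\paragraph{Processes with Deletions.}
Earlier bounds concern systems with at most $n$ balls~\cite{ABKU99,CFM98}, or have an additive term proportional to the largest permitted average load~\cite{Voc03}. Czumaj~\cite{Czu00} bounds the recovery time when insertions and deletions alternate. The closest work is of course~\cite{BFKN25}. We share with it the idea of counting levels from the highest average and of deducing the discrepancy bound from the overload bound, but we use none of its lemmas.

\paragraph{Queuing Systems.}
The closest work in method is that of Luczak and McDiarmid on balls and bins in continuous time~\cite{LM05} and on the supermarket model~\cite{LM06}. They combine an $\ell_1$-nonexpansive coupling with bounded differences, and then solve a recurrence for expected tail fractions. Their systems are in equilibrium with bounded average load, so the levels can stay fixed. The quadratic recurrence is also familiar from the fluid limits in~\cite{VDK96,Mit01}. The pairwise potential and the half-speed line are what we add in order to handle an unbounded, moving average.

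\section{Coarse Balance via a Pairwise Potential.}
\label{sec:potential}

From now on we assume $\beta(t)\ge\beta>0$ for all $t$ and set
\[
\alpha=\beta/64,\qquad \lambda=2\alpha,\qquad \delta=4\lambda^2\le\alpha/4 .
\]
Define
\[
\Gamma(x)=\frac1{n^2}\sum_{i,j=1}^n\cosh\bigl(\lambda(x_i-x_j)\bigr)
=\frac1{n^2}\sum_{i,j=1}^n e^{\lambda(x_i-x_j)}\ \ge\ 1,
\]
and abbreviate $\Gamma(t)=\Gamma(x(t))$. Jensen's inequality, applied to the average over $j$, gives
\begin{equation}\label{eq:jensen}
\frac1n\sum_{i=1}^n e^{2\alpha(x_i(t)-m(t)/n)}\le\Gamma(t).
\end{equation}

\begin{theorem}\label{thm:potential}
If $\beta(s)\ge\beta$ for all $s$, then for every $t\in\N_0$,
\[
\E\bigl[\Gamma(t+1)-2\mid x(t)\bigr]\le(1-\delta/n)\,\bigl(\Gamma(t)-2\bigr).
\]
Since $\Gamma(0)=1$, it follows that $\E[\Gamma(t)]\le2$ for all $t$.
\end{theorem}

The proof uses Chebyshev's sum inequality: if two real sequences of length $k$ are monotone in the same direction, then $\sum u_iv_i\ge\frac1k\sum u_i\sum v_i$. For opposite directions the inequality is reversed.

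\begin{proof}
Let $x=x(t)$ and $\Gamma=\Gamma(x)$. For this proof only, label the bins so that $x_1\ge\dots\ge x_n$. Put
\[
G_{ij}=\cosh(\lambda(x_i-x_j)),\qquad S_{ij}=\sinh(\lambda(x_i-x_j)),\qquad \kappa=\cosh\lambda-1\le\lambda^2 .
\]
Adding a ball to bin $i$, or removing one from it, increases $\Gamma$ by at most $D_i^+$ or $D_i^-$, respectively, where
\[
D_i^\pm=\frac2{n^2}\sum_j\Bigl(\cosh\bigl(\lambda(x_i-x_j\pm1)\bigr)-G_{ij}\Bigr)
=\frac2{n^2}\sum_j\bigl(\kappa G_{ij}\pm\sinh(\lambda)S_{ij}\bigr).
\]
(The term $j=i$ is superfluous, but it is positive.)

\emph{Deletion step.} By convexity of $\cosh$, the value $D_i^-$ is smaller for fuller bins. Its average over the non-empty bins is therefore at most its average over all bins. The latter equals $2\kappa\Gamma/n$, because $S_{ij}=-S_{ji}$. So the expected increase is at most $2\kappa\Gamma/n$, and this also holds for an empty system.

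\emph{Insertion step.} As $\Gamma$ is symmetric, we may break ties towards the larger index. Bin $i$ then receives the ball with probability $p_i=(2i-1)/n^2\le2/n$, and
\[
\sum_{i,j}p_iS_{ij}=-\frac2{n^2}\sum_{i<j}(j-i)S_{ij}.
\]
For $i<j$, both $j-i$ and $S_{ij}\ge0$ are non-decreasing in $j$ and non-increasing in $i$. Chebyshev's inequality, first for fixed $i$ and then for fixed $j$, gives
\[
\sum_{j:\,j>i}(j-i)S_{ij}\ge\frac{n-i+1}2\sum_{j:\,j>i}S_{ij},
\qquad
\sum_{i:\,i<j}(j-i)S_{ij}\ge\frac j2\sum_{i:\,i<j}S_{ij}.
\]
Sum the first bound over $i$ and the second over $j$, and average the two. Using $n-i+1+j\ge n$ and $S_{ij}\ge G_{ij}-1$ for $i<j$, we get
\[
\sum_{i<j}(j-i)S_{ij}\ge\frac n4\sum_{i<j}(G_{ij}-1)=\frac{n^3}8(\Gamma-1).
\]
Since $\sinh\lambda\ge\lambda$, the expected increase is at most
\[
\sum_ip_iD_i^+\le\frac{4\kappa}n\Gamma-\frac\lambda{2n}(\Gamma-1).
\]

Finally, $4\kappa\le\delta$ and $\beta(t+1)\lambda/2\ge2\delta$. The expected increase in step $t+1$ is thus at most
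$\frac\delta n\Gamma-\frac{2\delta}n(\Gamma-1)=-\frac\delta n(\Gamma-2)$.
\end{proof}

\section{Concentration over Short Time Windows.}
\label{sec:concentration}

The result of this section holds for every insertion probability sequence.

\begin{theorem}\label{thm:concentration}
Let $T\ge1$ and $0\le t_0\le s\le t\le t_0+T$, and condition on $x(t_0)$. Let $Z$ be either the fraction of bins with load at least $h$ at time $s$, for a fixed $h$, or the highest average load during $[t_0,t]$. Then, for all $u>0$,
\[
\Prob{|Z-\E[Z]|\ge u}\le2\exp\bigl(-u^2n^2/(2T)\bigr).
\]
\end{theorem}

We use the bounded differences inequality~\cite{McD89}: if $Z$ is a function of at most $T$ independent random variables, and altering any one of them changes $Z$ by at most $d$, then $\Prob{|Z-\E[Z]|\ge u}\le2\exp(-2u^2/(Td^2))$.

Let the random input $\omega_r$ of step $r$ consist of the coin, the two samples, and a uniformly random ordering of the bins. A deletion takes its ball from the first non-empty bin in this ordering. The inputs are independent, and $x(r)=F(x(r-1),\omega_r)$ for a deterministic map $F$. The following lemma is the analogue of~\cite[Lemma~5.4]{LM05} for our deletion rule.

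\begin{lemma}\label{lem:nonexpansive}
For all $x,y\in\N_0^n$ and every input $\omega$, we have $\|F(x,\omega)-F(y,\omega)\|_1\le\|x-y\|_1$.
\end{lemma}

\begin{proof}
By the triangle inequality, we may assume that $y$ is $x$ with one extra ball in some bin $k$. If the step acts on the same bin in both vectors, their distance remains $1$. An insertion can act differently only if it selects $k$ in $x$, and then $F(x,\omega)=y$. A deletion can act differently only if it selects $k$ in $y$, and then $F(y,\omega)=x$. In both cases the distance is at most $1$, because a step moves any vector by at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concentration}]
Given $x(t_0)$, the variable $Z$ is a function of $\omega_{t_0+1},\dots,\omega_t$. Altering $\omega_r$ moves $x(r)$ by at most $2$ in the $\ell_1$-norm, and by Lemma~\ref{lem:nonexpansive} the same is true of every later load vector. So $Z$ changes by at most $d=2/n$.
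\end{proof}

\section{Layered Induction in Expectation.}
\label{sec:layered}

We can now state the main result.

\begin{theorem}\label{thm:main}
For all $\beta\in(0,1]$ and $a\in\N$ there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $\beta(s)\ge\beta$ for all $s$, and start with empty bins. Fix any $t\in\N_0$ and put $I=\{s\in\N_0: t-Cn\log n\le s\le t\}$.
\begin{enumerate}
\item With probability at least $1-n^{-a}$,
\[
x_{\max}(t)\le\max_{s\in I}\frac{m(s)}n+\log\log n+C .
\]
\item If $c\ge0$ and $\sum_{r=s+1}^t(1-2\beta(r))\le cn$ for all $s\in I$, then with probability at least $1-2n^{-a}$,
\[
x_{\max}(t)\le\frac{m(t)}n+\log\log n+C+c+1 .
\]
\end{enumerate}
\end{theorem}

To compare this with~\cite{BFKN25}, we recall their condition on the recent past.

\begin{definition}\label{def:good}
A time interval is \emph{$c$-good with margin $\epsilon\ge0$} if the mean of $\beta(\cdot)$ is at least $(1+\epsilon)/2$ on each of its subintervals $(s,s']$ of length at least $cn$.
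\end{definition}

The next statement is~\cite[Theorem~4.1]{BFKN25}, except that there the $\beta(s)$ must also be bounded away from $1$ and the margin must be a positive constant.

\begin{corollary}\label{cor:main}
Let the insertion probabilities be bounded away from $0$, start with empty bins, and fix any $t\in\N_0$. Then the overload at time $t$ is, w.h.p., at most $\log\log n+O(1)$. If $[\max\{0,t-n^4\},t]$ is $c$-good for a constant $c$, with any margin $\epsilon\ge0$, then the same bound holds for the discrepancy.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(a). For the second, note that $I\subseteq[t-n^4,t]$ for large $n$. The sum in Theorem~\ref{thm:main}(b) is at most $0$ if $t-s\ge cn$, and it is at most $t-s<cn$ otherwise.
\end{proof}

\paragraph{Analysis Overview.}
We look back over two phases of $O(n\log n)$ steps each. The first phase brings the expectation of $\Gamma$ down to a constant, which gives the base case. For the second phase we derive a drift inequality linking consecutive levels (Lemma~\ref{lem:drift}), turn it into a recurrence for expectations (Lemma~\ref{lem:recurrence}), and solve that recurrence (Lemma~\ref{lem:solution}). Throughout, $n$ is large in terms of $\beta$ and $a$, and implicit constants depend only on these two parameters.

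\paragraph{The Time Window.}
Set
\[
L=\bigl\lceil 2(a+2)\,n\ln(n)/\delta\bigr\rceil,\qquad t_0=\max\{0,t-2L\},\qquad t_1=\max\{0,t-L\}.
\]
By Theorem~\ref{thm:potential} and Markov's inequality, $\Gamma(t_0)\le n^{a+1}$ except with probability $2n^{-a-1}$. \emph{Until the proof of Theorem~\ref{thm:main}, all probabilities and expectations are conditional on a fixed value of $x(t_0)$ that satisfies this bound.} We then have
\begin{equation}\label{eq:gamma3}
\E[\Gamma(s)]\le3\qquad\text{for } t_1\le s\le t .
\end{equation}
Indeed, for $t_0=0$ this is part of Theorem~\ref{thm:potential}. Otherwise $s-t_0\ge L$, and the same theorem gives $\E[\Gamma(s)]\le2+(1-\delta/n)^Ln^{a+1}\le3$.

By Theorem~\ref{thm:concentration} with $T=2L$, each variable considered there is within $n^{-1/3}$ of its mean, except with probability
\[
\varepsilon=2\exp\bigl(-n^{4/3}/(4L)\bigr)=n^{-\omega(1)} .
\]
Let $M=\max_{t_0\le s\le t}m(s)/n$ and define the (non-random) integer $H=\lceil\E[M]\rceil+1$. Then
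\begin{equation}\label{eq:H}
\Prob{M\le H\le M+3}\ge1-\varepsilon .
\end{equation}

\paragraph{Levels and Weights.}
Put $\mu=\delta/32$ and $\gamma=\lceil\ln(3/\mu)/\alpha\rceil$. For $\ell\in\N_0$ and $t_0\le s\le t$, let $B_\ell(s)$ be the set of bins with load at least $H+\gamma+\ell$ at time $s$, and let $\nu_\ell(s)=|B_\ell(s)|/n$. Call time $s$ \emph{active} if the average load is at most $H$ throughout $[t_0,s]$. The half-speed line and the weights are
\[
z(s)=\frac{H+m(s)/n}2,\qquad
w_i(s)=\begin{cases}e^{\alpha(x_i(s)-z(s))}&\text{if $s$ is active,}\\0&\text{otherwise.}\end{cases}
\]
The potential of level $\ell$ and its expectation are
\[
\Phi_\ell(s)=\frac1n\sum_{i\in B_\ell(s)}w_i(s),\qquad f_\ell(s)=\E[\Phi_\ell(s)] .
\]

\begin{obs}\label{obs:basic}
For $\ell\in\N_0$ and $t_1\le s\le t$,
\[
f_\ell(s)\le\mu,\qquad \E[\Phi_\ell(s)^2]\le3,\qquad \E[\nu_\ell(s)]\le f_\ell(s)+\varepsilon .
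\]
\end{obs}

\begin{proof}
If $s$ is active, then $m(s)/n\le z(s)\le H$. The left inequality and~\eqref{eq:jensen} give $\frac1n\sum_iw_i(s)^2\le\Gamma(s)$. The right one gives $w_i(s)\ge e^{\alpha\gamma}\ge3/\mu\ge1$ for $i\in B_\ell(s)$. Hence
\[
\Phi_\ell(s)\le\mu\,\Gamma(s)/3,\qquad \Phi_\ell(s)^2\le\Gamma(s),\qquad \nu_\ell(s)\le\Phi_\ell(s),
\]
the second by Cauchy--Schwarz. If $s$ is not active, which by~\eqref{eq:H} has probability at most $\varepsilon$, then $\Phi_\ell(s)=0$ and $\nu_\ell(s)\le1$. Take expectations and use~\eqref{eq:gamma3}.
\end{proof}

\paragraph{Analysis.}
The first lemma holds separately for insertion steps and for deletion steps. This is why no upper bound on $\beta(s)$ is needed.

\begin{lemma}\label{lem:drift}
For $\ell\in\N_0$ and $t_0\le s<t$,
\[
\E\bigl[\Phi_{\ell+1}(s+1)\mid x(t_0),\dots,x(s)\bigr]\le\Bigl(1-\frac\delta n\Bigr)\Phi_{\ell+1}(s)+\frac4n\,\nu_\ell(s)\,\Phi_\ell(s).
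\]
\end{lemma}

\begin{proof}
If $s$ is not active, both sides vanish. So let $s$ be active. We may treat $s+1$ as active, since this only increases the left-hand side. We first change the load of the selected bin and then move the line $z$. Quantities without a time argument refer to time $s$.

\emph{Insertion step.} Only a ball placed in a bin $i\in B_\ell$ can change $\Phi_{\ell+1}$, and it adds at most $e^\alpha w_i/n\le2w_i/n$. For this to happen, one sample must be $i$ and the other must lie in $B_\ell$, which has probability at most $2\nu_\ell/n$. Then $z$ rises by $1/(2n)$. The new expectation is therefore at most
\[
e^{-\alpha/(2n)}\Bigl(\Phi_{\ell+1}+\frac4n\nu_\ell\Phi_\ell\Bigr).
\]

\emph{Deletion step.} No bin enters $B_{\ell+1}$. Each bin in $B_{\ell+1}$ is non-empty, so it is selected with probability at least $1/n$, and its contribution is then multiplied by at most $e^{-\alpha}$. Then $z$ sinks by at most $1/(2n)$. Since $1-e^{-\alpha}\ge5\alpha/6$, the new expectation is at most
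\[
e^{\alpha/(2n)}\Bigl(1-\frac{1-e^{-\alpha}}n\Bigr)\Phi_{\ell+1}\le e^{-\alpha/(3n)}\,\Phi_{\ell+1}.
\]

Both cases imply the claim, because $e^{-\alpha/(3n)}\le1-\alpha/(4n)\le1-\delta/n$.
\end{proof}

Concentration now lets us replace the factor $\nu_\ell$ by its mean. Put $\eta=4\mu n^{-1/4}$, so that $\eta\le\mu/2$ for large $n$.

\begin{lemma}\label{lem:recurrence}
For $\ell\in\N_0$ and $t_1\le s<t$,
\[
f_{\ell+1}(s+1)\le\Bigl(1-\frac\delta n\Bigr)f_{\ell+1}(s)+\frac4n\Bigl(f_\ell(s)\bigl(f_\ell(s)+\eta\bigr)+\sqrt{3\varepsilon}\Bigr).
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:concentration} and Observation~\ref{obs:basic}, outside an event $\mathcal E$ of probability at most $\varepsilon$ we have
$\nu_\ell(s)\le f_\ell(s)+\varepsilon+n^{-1/3}\le f_\ell(s)+\eta$.
On $\mathcal E$ we use $\nu_\ell(s)\le1$ and Cauchy--Schwarz. This gives
\[
\E[\nu_\ell(s)\Phi_\ell(s)]\le\bigl(f_\ell(s)+\eta\bigr)f_\ell(s)+\sqrt{\varepsilon\,\E[\Phi_\ell(s)^2]} .
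\]
Since $\E[\Phi_\ell(s)^2]\le3$, it remains to take expectations in Lemma~\ref{lem:drift}.
\end{proof}

The rest of the induction is deterministic.

\begin{lemma}\label{lem:solution}
For $\ell^*=\lceil\log\log n\rceil+4(a+2)$ we have $f_{\ell^*}(t)\le2n^{-a-2}$.
\end{lemma}

\begin{proof}
Define level thresholds $b_\ell$ and a decaying error term $\rho(s)$ by
\[
b_0=\mu,\qquad b_{\ell+1}=\frac{b_\ell(b_\ell+\eta)}{8\mu},\qquad \rho(s)=\mu\Bigl(1-\frac\delta{2n}\Bigr)^{s-(t-L)} .
\]
Then $b_\ell\le\mu$ for all $\ell$. For $t_1\le s\le t$ we have $\mu\ge\rho(s)\ge\rho(t)=n^{-O(1)}$, and hence $\sqrt{3\varepsilon}\le\mu\rho(s)/2$. We prove by induction on $s\in[t_1,t]$ that
\begin{equation}\label{eq:barrier}
f_\ell(s)\le b_\ell+\rho(s)\qquad\text{for all }\ell\in\N_0 .
\end{equation}
For $\ell=0$ this holds at all these times by Observation~\ref{obs:basic}. For $s=t_1$, either $t_1=t-L$ and $\rho(t_1)=\mu\ge f_\ell(t_1)$, or $t_1=0$ and $f_\ell(t_1)=0$. Now assume~\eqref{eq:barrier} at time $s<t$, and write $\rho=\rho(s)$. Then
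\[
f_\ell(s)\bigl(f_\ell(s)+\eta\bigr)+\sqrt{3\varepsilon}
\le b_\ell(b_\ell+\eta)+\rho\,(2b_\ell+\rho+\eta+\mu/2)
\le8\mu b_{\ell+1}+4\mu\rho .
\]
As $32\mu=\delta$, Lemma~\ref{lem:recurrence} gives
\[
f_{\ell+1}(s+1)\le\Bigl(1-\frac\delta n\Bigr)(b_{\ell+1}+\rho)+\frac\delta n\,b_{\ell+1}+\frac\delta{2n}\,\rho=b_{\ell+1}+\rho(s+1),
\]
which proves~\eqref{eq:barrier}.

The numbers $d_\ell=b_\ell/(4\mu)$ satisfy $d_0=1/4$ and $d_{\ell+1}=d_\ell(d_\ell+n^{-1/4})/2$. By induction, $d_\ell\le\max\{4^{-2^\ell},n^{-1/4}\}$. So $d_\ell\le n^{-1/4}$ from level $\lceil\log\log n\rceil$ onwards, and each further level multiplies $d_\ell$ by at most $n^{-1/4}$. Thus $b_{\ell^*}\le d_{\ell^*}\le n^{-a-2}$. Also $\rho(t)\le e^{-\delta L/(2n)}\le n^{-a-2}$, and the lemma follows from~\eqref{eq:barrier}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C\ge\gamma+4a+12$ so large that $Cn\log n\ge2L$. Then $M\le\max_{s\in I}m(s)/n$.

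(a) Markov's inequality, Observation~\ref{obs:basic} and Lemma~\ref{lem:solution} give
\[
\Prob{x_{\max}(t)\ge H+\gamma+\ell^*}\le n\,\E[\nu_{\ell^*}(t)]\le2n^{-a-1}+n\varepsilon .
\]
By~\eqref{eq:H}, $H\le M+3$ except with probability $\varepsilon$. We now remove the conditioning on $x(t_0)$, which costs another $2n^{-a-1}$. Except with probability $4n^{-a-1}+(n+1)\varepsilon\le n^{-a}$, we obtain
\[
x_{\max}(t)\le M+3+\gamma+\ell^*\le M+\log\log n+C .
\]

(b) Let $\xi_r=1$ if step $r$ is a deletion step and $\xi_r=-1$ otherwise. For $s\in I$ we have $m(s)-m(t)\le\sum_{r=s+1}^t\xi_r$. This sum has independent terms and mean at most $cn$. By the bounded differences inequality, it exceeds $(c+1)n$ with probability at most $2\exp(-n/(2C\log n))$. A union bound over $s\in I$ shows that $\max_{s\in I}m(s)/n\le m(t)/n+c+1$ except with probability $n^{-a}$. Now apply~(a).
\end{proof}

\appendix

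\section{Deleting a Uniformly Random Ball.}
\label{sec:randomball}

In~\cite{BFKN25} the results are transferred to this variant by a majorization argument. Our proof applies to it directly.

\begin{theorem}
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain true if each deletion step removes a ball chosen uniformly from all balls present, if there are any.
\end{theorem}

\begin{proof}
In a non-empty system with $m$ balls, a deletion now selects bin $i$ with probability $q_i=x_i/m$. The deletion rule was used in three places.
\begin{enumerate}
\item In Theorem~\ref{thm:potential} we need $\sum_iq_iD_i^-\le\frac1n\sum_iD_i^-$. This is Chebyshev's sum inequality, since $q_i$ increases and $D_i^-$ decreases with the load.
\item In Section~\ref{sec:concentration}, replace the ordering of the bins by a uniformly random ordering of the slots $(i,h)\in\{1,\dots,n\}\times\{1,\dots,t\}$. Slot $(i,h)$ is occupied if $x_i\ge h$, and a deletion acts on the bin of the first occupied slot. No load exceeds $t$ up to time $t$, so this gives the correct law. An extra ball in bin $k$ occupies at most one more slot, and that slot belongs to $k$. Hence the proof of Lemma~\ref{lem:nonexpansive} is unchanged.
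\item In Lemma~\ref{lem:drift} we need $q_i\ge1/n$ for $i\in B_{\ell+1}$ at an active time. This holds because $x_i>H\ge m/n$. \qedhere
\end{enumerate}
\end{proof}

\end{document}
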